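# Differentially Private Route Monitoring Without a Time-to-Live

Claude

*Autonomous unpublished manuscript*

**Keywords:** Differential Privacy, Traffic Monitoring, Continual Observation, Counting on Trees

**Abstract:** We consider the continual release of the number of vehicles on every route of a city. Earlier algorithms for this task stop following a vehicle after $T$ steps, and their error bounds are at least quadratic in $T$ when routes branch at every step. We remove this time-to-live. For $\varepsilon\le1$ and $\beta\le1/2$, we give a distributed algorithm for trusted tracking points that provides $\varepsilon$ differential privacy for one trip of arbitrary length. With probability $1-\beta$, its error on every route $r$ at every time $t$ is $O(\varepsilon^{-1}(|r|\ln\Delta+\ln(t|V|/\beta)+k\ln k))$. Here $V$ is the set of tracking points, $\Delta\ge2$ bounds their out-degree, $k=\ln(3+\varepsilon n)$, and $n$ is the number of trips with the same starting time and place. If all out-degrees lie between 2 and a constant, the resulting bound on the maximum error over routes of length at most $m$ is optimal up to a constant factor, simultaneously for all $m\ge k$.

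## 1 INTRODUCTION

A city that wants to steer its traffic needs to know which routes vehicles take. Such statistics can expose individual drivers, particularly on routes that few people use. Differential privacy (DP) (Dwork et al., 2006) limits this exposure at the cost of some accuracy.

A model for this task was proposed in (Gelderie et al., 2024). Tracking points follow each vehicle for at most $T$ steps, its *time-to-live* (TTL). In each of $L$ time steps, a count is published for each of the $R$ routes of length at most $T$. The best error bound proved there (Theorem 2 of the full version) is

$$2\varepsilon^{-1}\,T\ln(LR/\beta), \tag{1}$$

where $\beta$ is the failure probability. If every tracking point has at least two successors, then $R$ is exponential in $T$, so (1) is at least quadratic in $T$. The same work gives two distributed algorithms in which *ghost cars* carry noise through the city. One has an error bound linear in $R$. The other, a hybrid, comes without an error bound.

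The TTL creates a conflict. A small value cuts long routes out of the statistic and splits a long drive into pieces that are protected only separately. A large value increases the noise on all routes, including the short ones.

We show that no TTL is needed. Throughout, $0<\varepsilon\le1$ and $0<\beta\le1/2$, the tracking points are trusted, and the unit of privacy is one trip. This paper contributes the following.

- We give an $\varepsilon$ DP algorithm that needs no bound on the length of trips, the monitoring period or the traffic volume (Theorem 3). In the notation of the abstract, with probability $1-\beta$ its error on all routes $r$ at all times $t$ is
$$O\!\left(\frac{|r|\ln\Delta+\ln(t|V|/\beta)+k\ln k}{\varepsilon}\right). \tag{2}$$
- We prove a lower bound, valid even for offline algorithms, on the maximum error over routes of length at most $m$ (Theorem 4). It matches Theorem 3 for every $m\ge k$ if all out-degrees lie between 2 and a constant.
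- We show that the algorithm runs at the tracking points. For bounded degree and in a unit-cost model, with probability $1-\beta$ the work of each point is linear in the traffic that passes it (Proposition 6).

Suppose a TTL is imposed nonetheless, the out-degrees lie between 2 and a constant, and $\varepsilon n\le\exp(T/\ln T)$. Then (2) is $O(\varepsilon^{-1}\ln(LR/\beta))$, which removes the whole factor $T$ from (1).

We keep the idea of ghost cars but change what they do. Adding a ghost's value to several counts creates exact linear relations between outputs. Section 5.2 shows that, for this reason, the earlier hybrid as printed is not $\varepsilon$ DP. Our ghosts instead *widen the distribution* of otherwise independent noise, and they are steered towards busy routes by earlier noisy answers.

**Related Work** Continual counting and the binary tree technique go back to (Dwork et al., 2010; Chan et al., 2011). The technique was recently shown to be optimal for a single counter (Bairaktari et al., 2026; Harrison and Leeman, 2026).

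The route counts for one starting time and place are the subtree counts of a tree that is revealed level by level. Under pure DP, binary trees of depth $T$ require error $\Omega(T/\varepsilon)$ (Ghazi et al., 2023). For a tree with $R$ nodes and constant $\beta$, a heavy path decomposition gives error $O(\varepsilon^{-1}\log^2R\log T)$ (Bernardini et al., 2024). See (Guo et al., 2026) for an efficient use of this method in substring mining. PrivTree (Zhang et al., 2016) prunes a tree from the top without a bound on its depth, but the pruning does not itself estimate counts.

The closest recent result is (Lebeda and Wu, 2026). It classifies all nodes of a binary tree against one threshold, offline, with the optimal error $O(\varepsilon^{-1}(T+\ln(1/\beta)))$. Pruning in this way and then applying (Bernardini et al., 2024) would estimate the counts of $n$ records with error $O(\varepsilon^{-1}(T+\log^2(nT)\log T))$ for constant $\beta$. That combination needs the whole input in advance and charges short routes for the full depth $T$. Our algorithm has neither restriction, and it replaces the second term by $k\ln k$.

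Several of our ingredients have precedents. Noise from a box of random width appears in (Steinke and Ullman, 2016), noise with very light tails in (Dagan and Kur, 2022), and rare perturbations that secure pure DP in (Zou, 2026). We take geometric thresholds with geometric privacy costs from (Ghazi et al., 2023), and differences along heavy paths from (Bernardini et al., 2024). Our main new tool is Lemma 2, which gives pure DP for light-tailed noise on adaptively chosen counts.

## 2 PRELIMINARIES

**Notation** For a sequence $r$, we write $|r|$ for its length and $r\preceq\rho$ if it is a prefix of $\rho$. For $I\subseteq[0,1)$, $|I|$ is the Lebesgue measure. The root of a tree has depth 0. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except where we assume bounded degree.

**Differential Privacy** Adjacency of inputs is defined in section 3.

**Definition 1.** An algorithm $\mathcal A$ provides $\varepsilon$ DP if $\Pr[\mathcal A(s)\in S]\le e^\varepsilon\Pr[\mathcal A(s')\in S]$ for all adjacent inputs $s,s'$ and all measurable sets $S$ of output sequences.

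This property is preserved by post-processing. The distribution $\mathsf{Lap}(\sigma)$ has density $(2\sigma)^{-1}e^{-|z|/\sigma}$. A unit shift changes this density by a factor of at most $e^{1/\sigma}$, and $\Pr[|z|>u\sigma]=e^{-u}$ for $u\ge0$.

## 3 PROBLEM STATEMENT AND ARCHITECTURE

We use the model of (Gelderie et al., 2024) without the TTL. The city is a directed graph $\mathcal G=(V,E)$ whose vertices are tracking points of out-degree at most $\Delta$, where $\Delta\ge2$. A *route* is a nonempty finite walk. A *trip* $(t_0,\rho)$ is a vehicle that is recorded at the $i$-th vertex of the route $\rho$ at time $t_0+i-1$.

An input of length $L$ is a finite multiset of trips within the times $1,\dots,L$. It is fixed in advance and revealed one time step after another. For $|r|\le t$, the statistic $f_{t,r}$ is the number of trips $(t_0,\rho)$ with $t_0=t-|r|+1$ and $r\preceq\rho$. An estimate $\hat f_{t,r}$ is due at time $t$. Routes that are not listed have estimate 0.

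**Definition 2.** Two inputs are *adjacent* if one arises from the other by adding, removing or replacing one trip.

This covers the ID adjacency of (Gelderie et al., 2024), where each ID makes one trip without gaps. Our lower bounds only add and remove trips, so they hold for either notion.

Neighboring tracking points exchange messages over confidential channels. A central server collects the estimates and need not be trusted.

The trips with a common starting time and vertex form a *cohort*. Let $n_{t,r}$ be the size of the cohort that starts at time $t-|r|+1$ at the first vertex of $r$.

Label the outgoing edges of each vertex by distinct strings of $b=\lceil\log_2\Delta\rceil$ bits. The prefixes of the encodings of the routes from a given vertex form a tree with root $o$, in which each node has at most two children. A route $r$ is a node of depth $b(|r|-1)$. For a fixed cohort, let $c_x$ be the number of trips that pass through node $x$. Then $c_x$ is at least the sum of the counts of the children of $x$, and each time step reveals the next $b$ levels.

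## 4 DIFFERENTIAL PRIVACY WITHOUT A TIME-TO-LIVE

Cohorts are processed independently. We set $\eta=\varepsilon/100$.

### 4.1 Ghost Cars That Widen the Noise

Let $\kappa\ge1$ be a parameter and $a=\kappa/\eta$. For a *width* $W>0$, define the density

$$p_W(z)=\frac1{Z(W)}\exp\!\left(-e^{(|z|-W)/a}\right),$$

where $Z(W)$ is the normalizing constant. This density is nearly flat on $[-W,W]$ and falls off doubly exponentially outside.

**Lemma 1.** *For $h\ge0$ we have $Z(W+h)\le e^{3h/W}Z(W)$. If $W\ge3a$, $u\ge1$ and $z\sim p_W$, then $\Pr[|z|>W+a\ln u]\le e^{-u}$.*

The number of ghosts in a cohort is Poisson distributed with mean 1. Each ghost independently receives a uniform *tag* in $[0,1)$ and an exponential *load* with mean $1/\eta$. For $I\subseteq[0,1)$, let $\Lambda(I)$ be the total load of the ghosts with tags in $I$. A *measurement* of a count $c$ with width $W$ and *cover* $I$ returns

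$$\mathsf{Measure}(c,W,I)=c+z,\qquad z\sim p_{W+\Lambda(I)}.$$

The ghosts are secret and are drawn once. The noise $z$ is drawn afresh for each measurement.

**Lemma 2.** *Fix finitely many widths $W_q$, covers $I_q$ and answers $g_q\in\mathbb R$. For a vector $c$ of counts let*

$$D(c)=\mathbb E\prod_q p_{W_q+\Lambda(I_q)}(g_q-c_q),$$

*where the expectation is over the ghosts. Suppose that $|c_q-c'_q|\le1$ for $q$ in a set $Q$, that $c_q=c'_q$ otherwise, and that*

*(i) $\sum_{q:\,U\in I_q}1/W_q\le\eta/3$ for every $U\in[0,1)$;*

*(ii) $\big|\bigcap_{q\in Q}I_q\big|\ge e^{-\kappa}$.*

*Then $D(c)\le e^{22\eta}D(c')$.*

Both lemmas are proved in the appendix. The idea of Lemma 2 is that a ghost covering all of $Q$ can absorb the change by taking on one more unit of load. Without such a ghost, the change is costly only if the answers lie far out in the tails. But those answers are much more likely with such a ghost than without one.

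### 4.2 Route Tracking

Measuring every node at depth $j$ with a width of order $j/\eta$ would violate condition (i), because the harmonic series diverges. We therefore proceed in three phases.

1. A coarse phase finds a *scale* $s_x$, meant to be within a constant factor of $c_x$. Its widths are proportional to the scale, and a path is followed only while its scale is large compared with its depth.
2. The scales steer the ghosts. Node $x$ receives an interval $I_x$ and is visited by the ghosts with tags in $I_x$.
3. A fine phase computes the estimate $y_x$. Along the main direction of traffic, it usually measures only the vehicles that leave.

**Algorithm 1: Start the cohort of time $t_0$ at a tracking point.**

1. Set $y_o\leftarrow c_o+\mathsf{Lap}(1/\eta)$, $\ s_o\leftarrow2y_o$ and $I_o\leftarrow[0,1)$.
2. Set $\lambda\leftarrow\ln(8|V|t_0^2/\beta)$, $\ N\leftarrow\max\{e,\eta s_o\}$ and $\kappa\leftarrow6\ln N$.
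3. Set $B\leftarrow\lceil\kappa\ln\kappa+3\lambda+2\rceil$, and write $\tau_j=128(j+B)/\eta$ for $j\ge0$.
4. If $s_o\ge\tau_0$, declare the root *live* and draw the ghosts.

Note that $B\ge\kappa+\lambda$. A depth $j\ge1$ is an *anchor* if $j<2B$, or if for some $i\ge1$ it is a multiple of $2^i$ in $[2^iB,2^{i+1}B)$. Each of these ranges contains $B$ anchors, so

$$\sum_{j\text{ anchor}}\frac1{\tau_j}\le\frac\eta{128}\Big(2+\sum_{i\ge1}2^{-i}\Big)=\frac{3\eta}{128}. \tag{3}$$

Moreover, for every $j\ge1$ there is an anchor in $[j-j/B,\,j]$.

Algorithm 2 is run on every live node, level by level, once the counts of its children are available.

**Algorithm 2: Expand a live node $x$ whose children have depth $j$.**

1. For each child $u$:
   - (a) Set $s_u\leftarrow s_x$. If $s_u\ge\tau_j$, set $g\leftarrow\mathsf{Measure}(c_u,\,s_u/16,\,I_x)$.
   - (b) While $s_u\ge\tau_j$ and $g<3s_u/8$: halve $s_u$, and if still $s_u\ge\tau_j$, set $g\leftarrow c_u+\mathsf{Lap}(s_u/(8B))$.
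2. Reserve the leftmost subinterval $J_x\subseteq I_x$ of length $|I_x|/(j+1)^2$. Divide the rest among the children with $s_u\ge\tau_j$, into intervals $I_u$ of lengths proportional to $s_u$.
3. Declare such a child *live* if $|I_u|\ge N^{-4}$. The live child with the longest interval is *heavy*, with ties broken by a fixed rule. A second live child is *light*.
4. For each live child $u$:
   - (a) If $u$ is light or $j$ is an anchor, set $y_u\leftarrow\mathsf{Measure}(c_u,\,\tau_j,\,I_u)$.
   - (b) Otherwise, set $y_u\leftarrow y_x-\mathsf{Measure}(c_x-c_u,\,\tau_0,\,I_x\setminus I_u)$.

The estimate for a route is $y_x$ if its node $x$ is live, and 0 otherwise.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\beta\le1/2$, and let $\mathcal G$ have out-degrees at most $\Delta$, where $\Delta\ge2$. Algorithms 1 and 2 provide $\varepsilon$ DP for inputs and trips of every length. On every input, with probability at least $1-\beta$, all times $t$ and routes $r$ with $|r|\le t$ satisfy*

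$$|\hat f_{t,r}-f_{t,r}|=O\!\left(\min\left\{f_{t,r},\ \frac{|r|\ln\Delta+\ln(t|V|/\beta)+k\ln k}{\varepsilon}\right\}\right),$$

*where $k=\ln(3+\varepsilon n_{t,r})$.*

*Proof.* Fix a cohort and run it to completion. Its *transcript* is the sequence of all noisy answers, starting with $y_o$. The earlier answers determine which count is queried next and with which parameters. The outputs are functions of the transcripts.

*Facts about every transcript.* Suppose the root is live, so that $N=\eta s_o\ge128$. Along a live path, scales do not increase and intervals are nested. A live node $x$ at depth $j$ has $\tau_j\le s_x\le s_o$, hence $j+2\le N$. Therefore

$$|J_x|=\frac{|I_x|}{(j+2)^2}\ge N^{-6}=e^{-\kappa}. \tag{4}$$

Live nodes of equal depth have disjoint intervals, so there are at most $N^5$ live nodes in total. Each expansion produces at most $2(2+\log_2N)\le N$ answers. Thus at most $e^\kappa$ answers follow $y_o$. A light node has at most half of its parent's interval, so a live path contains at most $4\log_2N\le\kappa$ light nodes.

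*Privacy.* Consider adding or removing one trip of this cohort, and fix a transcript. Given the ghosts, its density is the product of the densities of the individual answers. After averaging over the ghosts, it is the product of the Laplace densities and the quantity $D$ of Lemma 2. The factor for $y_o$ changes by at most $e^\eta$. If the root is not live, there are no other factors, so assume that it is.

We check condition (i). Let $x_0,\dots,x_m$ be the path of live nodes whose intervals contain a given tag $U$. The measurements that cover $U$ fall into three groups.

- Step 1(a) in the expansions of $x_0,\dots,x_m$ gives at most $2(m+1)$ measurements. Each has width at least $s_{x_m}/16\ge\tau_m/16\ge8(m+1)/\eta$. They contribute at most $32\eta/128$.
- Step 4(a) at anchors contributes at most $3\eta/128$, by (3).
- Step 4(a) for light nodes gives at most $\kappa$ measurements. Step 4(b) in the expansion of $x_i$ covers $U$ only if $i=m$ or $x_{i+1}$ is light, which gives at most $\kappa+1$ more. These have width at least $\tau_0\ge128\kappa/\eta$ and contribute at most $3\eta/128$.

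The total is at most $38\eta/128\le\eta/3$.

For condition (ii), let $x_0,\dots,x_m$ now be the live nodes on the path of the differing trip. A measurement that counts this trip is made in the expansion of some $x_i$. Its cover is $I_{x_i}$, or $I_{x_{i+1}}$ with $i<m$, or $I_{x_i}\setminus I_u$ for a child $u$ that the trip does not visit. All these sets contain $J_{x_m}$, so (4) gives (ii). By Lemma 2, $D$ changes by a factor of at most $e^{22\eta}$.

Each Laplace answer in step 1(b) directly follows a halving. Those that count the trip therefore use distinct scales of the form $2^{-i}s_o$, all at least $\tau_0$. The logarithm of the product of their densities changes by at most $16B/\tau_0=\eta/8$.

Altogether, the density changes by a factor of at most $e^{24\eta}\le e^{\varepsilon/2}$, and other cohorts are unaffected. A replacement is a removal followed by an addition. This proves $\varepsilon$ DP.

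*The good event.* Each of the following statements fails with probability at most $e^{-\lambda}$.

1. $|y_o-c_o|\le\lambda/\eta$.
2. The number $\nu$ of ghosts is at most $\lambda+2$.
3. Their total load $\Lambda$ is at most $2(\lambda+1)/\eta$.
4. Every Laplace answer in step 1(b) has error at most $s_u/8$. Every measurement with width $W$ and cover $I$ has error at most $W+\Lambda(I)+a\ln(\kappa+\lambda)$.

Statement 1 is the Laplace tail bound. Statements 2 and 3 follow from Markov's inequality, since $\mathbb Ee^\nu=e^{e-1}$ and $\mathbb Ee^{\eta\Lambda/2}=e$. For statement 4, note that all widths are at least $\tau_0/16\ge3a$. Given the ghosts and all earlier answers, each answer fails with probability at most $e^{-\kappa-\lambda}$, by Lemma 1 and $B\ge\kappa+\lambda$. There are at most $e^\kappa$ such answers.

Summing $4e^{-\lambda}$ over all cohorts gives at most $\beta\pi^2/12<\beta$. From now on, assume all four statements. Since $a\ln(\kappa+\lambda)\le(\kappa\ln\kappa+\lambda)/\eta$, a measurement of width $W$ has error at most

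$$W+B/\eta=W+\tau_0/128. \tag{5}$$

*The scales are correct.* If the root is not live, then $c_o<\tau_0$. If it is live, then $|c_o-s_o/2|\le s_o/8$, so $s_o/4\le c_o\le s_o$.

By (5) and statement 4, every answer $g$ in step 1 is within $s_u/8$ of $c_u$, for the value of $s_u$ at which it is drawn. By induction, step 1 begins with $c_u\le c_x\le s_u$. A halving occurs only if $c_u<s_u/2$, so it preserves $c_u\le s_u$. Hence step 1 ends in one of two states:

$$c_u\le s_u<\tau_j,\qquad\text{or}\qquad s_u\ge\tau_j\ \text{ and }\ s_u/4\le c_u\le s_u. \tag{6}$$

*Step 3 discards no child.* Suppose two children $u,w$ of $x$ receive intervals. By (6) and Bernoulli's inequality,

$$\frac{s_u}{s_u+s_w}\ge\frac{c_u}{c_u+4c_w}\ge\Big(\frac{c_u}{c_u+c_w}\Big)^4\ge\Big(\frac{c_u}{c_x}\Big)^4.$$

If only $u$ receives an interval, its share is $1\ge(c_u/c_x)^4$. We multiply these shares along the path to $u$ and use $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$. Since $c_u\ge\tau_0/4\ge32/\eta$ and $c_o\le N/\eta$,

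$$|I_u|\ge\frac12\Big(\frac{c_u}{c_o}\Big)^4\ge\frac12\Big(\frac{32}N\Big)^4\ge N^{-4}.$$

*The error.* Let $x$ have depth $j$. If $x$ is not live, consider the first node on its path that is not live. By the above, its count is below $\tau_j$. The estimate 0 therefore has error $c_x<\tau_j$.

If $x$ is live, go up to the nearest node, possibly $x$, that is the root or was estimated in step 4(a). The error there is at most $2\tau_j$. By the spacing of the anchors, at most $j/B$ applications of step 4(b) follow. Each adds at most $2\tau_0$, by (5). Hence

$$|y_x-c_x|\le2\tau_j+2\tau_0j/B\le4\tau_j\le16c_x.$$

In both cases the error is at most $\min\{16c_x,4\tau_j\}$.

Finally, $N\le e+2\eta c_o+2\lambda\le(3+\varepsilon c_o)(1+\lambda)$ and $c_o=n_{t,r}$. Thus $\kappa\le6(k+\ln(1+\lambda))$, and $B=O(k\ln k+\lambda)$. Substituting $j=b(|r|-1)$ and $t_0\le t$ completes the proof. □

*Remark 1.* On the good event, every route with $f_{t,r}=0$ has estimate exactly 0. Privacy does not depend on this event.

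## 5 COMPARISON OF APPROACHES

### 5.1 Lower Bound

We first compare Theorem 3 with what any algorithm can achieve.

**Theorem 4.** *Let all out-degrees be at least $d\ge2$. Let $0<\varepsilon\le1$, $0<\beta\le1/2$, $2\le m\le L$ and $n\ge1$. Consider an $\varepsilon$ DP algorithm, possibly offline. Suppose that on every input of length $L$ with at most $n$ trips, each of length $m$, its maximum error over all times and all routes of length at most $m$ is at most $\alpha$ with probability at least $1-\beta$. Then*

$$\alpha=\Omega\!\left(\min\left\{n,\ \frac{m\ln d+\ln(L|V|/\beta)+k'\ln k'}{\varepsilon}\right\}\right),$$

*where $k'=\min\{m,\ln(3+\varepsilon n)\}$.*

The last term comes from the following proposition, which is proved in the appendix.

**Proposition 5.** *Let $0<\varepsilon\le1$, let $K\ge1$ be an integer and let $h=2^{K+12}$. For a vector $x$ of nonnegative integers on the leaves of the complete binary tree of depth $h$, let $c(x)$ be the vector of subtree sums at all nodes. Let $\mathcal A$ provide $\varepsilon$ DP with respect to changing one entry of $x$ by one. If $\Pr[\|\mathcal A(x)-c(x)\|_\infty\le\alpha]\ge1/2$ whenever $\|x\|_1\le4^h/\varepsilon$, then $\alpha>Kh/(2^{18}\varepsilon)$.*

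*Proof of Theorem 4.* We begin with a packing argument (Hardt and Talwar, 2010). There are $M\ge(L-m+1)|V|d^{m-1}\ge4$ pairs $(t,r)$ with $|r|=m\le t\le L$. Let $E_{t,r}$ be the event that $(t,r)$ is the only such pair whose estimate exceeds $\alpha$.

Suppose an integer $g$ satisfies $2\alpha<g\le n$. On the input with $g$ copies of the trip $(t-m+1,r)$, the event $E_{t,r}$ has probability at least $1/2$. On the empty input it thus has probability at least $e^{-\varepsilon g}/2$. There the events are disjoint and all violate accuracy, so $\varepsilon g\ge\ln(M/(2\beta))$.

Consequently, the largest integer $g\le n$ with $\varepsilon g<\ln(M/(2\beta))$ is at most $2\alpha$. As $\ln(M/(2\beta))>1$, we obtain

$$\alpha\ge\tfrac14\min\{n,\ \varepsilon^{-1}\ln(M/(2\beta))\}.$$

From $L\le m(L-m+1)$ and $m\le d^{m-1}$ we get $d^mL|V|/\beta\le M^3/\beta\le(M/(2\beta))^6$. This gives the first two terms.

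Now take the largest $h=2^{K+12}$ with $K\ge1$, $h\le m-1$ and $4^h\le\varepsilon n$. If there is none, then $k'=O(1)$ and we are done. Otherwise $h=\Omega(k')$ and $K=\Omega(\ln k')$. Fix a starting vertex and two successors of every vertex. The resulting routes of length at most $h+1$ form a complete binary tree of depth $h$. Extend each leaf to a trip of length $m$ that starts at time 1. Proposition 5 gives $\alpha=\Omega(k'\ln k'/\varepsilon)$. The larger of the two bounds yields the claim. □

If all out-degrees lie between 2 and a constant, then Theorems 3 and 4 match for every $m\ge\ln(3+\varepsilon n)$. One run of our algorithm attains all these bounds at once, although the lower bound allows a different algorithm for each $m$.

*Remark 2.* If a TTL with $2\le T<\ln(3+\varepsilon n)$ is prescribed, Lemma 2 can be used directly. Let $\kappa=b(T-1)+1$. Measure every node of depth below $\kappa$ with width $3\kappa/\eta$, using the dyadic interval of its bit string as cover. Each tag lies in at most $\kappa$ covers, and the covers along a trip are nested and have length at least $2^{-\kappa}$. So (i) and (ii) hold. There are at most $e^\kappa$ measurements, and the argument for (5) gives error $O((\kappa\ln\kappa+\lambda)/\varepsilon)$. For out-degrees between 2 and a constant, this matches Theorem 4 with $m=T$. This variant enumerates all routes.

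### 5.2 The Earlier Hybrid Algorithm

In Algorithm 5 of (Gelderie et al., 2024), a ghost performs a random walk and adds one fixed Laplace value to the count of every route it visits. Routes without a ghost receive fresh Laplace noise. Theorem 5 of that work states that this provides $\varepsilon$ DP when the differing routes have length $T$. As printed, the statement does not hold.

Let $T\ge2$, and let $r$ be a route of length $T-1$ whose last vertex has distinct successors $w,w'$. Let $s$ consist of the single trip $(1,rw)$ and $s'$ of the single trip $(1,rw')$. Consider the event $\hat f_{T-1,r}=\hat f_{T,rw}$.

On $s$, the event occurs whenever exactly one ghost is on $r$ at time $T-1$ and then moves to $w$. This has positive probability. On $s'$, the two outputs differ by 1 plus a noise term. Given the walks of the ghosts, that term is either identically zero or continuously distributed. The event thus has probability zero on $s'$, which rules out $\varepsilon$ DP for every $\varepsilon$.

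This does not affect bound (1), which we therefore use as the benchmark.

### 5.3 Computational Complexity

The tracking point $v$ at which a live route ends stores the state of its node $x$. The state consists of the cohort parameters, the depth, $c_x$, $s_x$, $y_x$, $I_x$ and the ghosts with tags in $I_x$. Each vehicle record carries a label for its current route, if that route is live.

In the next time step, the successors of $v$ tell $v$ how many vehicles arrived under each label. Then $v$ runs Algorithm 2 on the next $b$ levels. All covers are subsets of $I_x$, so $v$ holds every ghost it needs. It passes the new states and labels to its successors, which report the estimates to the server.

We charge unit cost for arithmetic on reals, table lookups and drawing a sample. For $W\ge3a$, the density $p_W$ can be sampled by rejection from the envelope $\exp(-\max\{|z|-W,0\}/a)$, with acceptance probability at least $1/4$.

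**Proposition 6.** *On the good event of Theorem 3, each tracking point $v$ performs $O(\Delta(1+P_v))$ operations per time step. Here $P_v$ is the number of vehicles recorded at $v$ in this step or the previous one.*

*Proof.* Advancing a live route involves $O(\Delta)$ tree nodes. Each needs $O(\kappa)$ answers and $O(1)$ passes over at most $\lambda+2$ ghosts. The cost is therefore $O(\Delta B)$. The route carries at least $\tau_0/4\ge B$ vehicles, and distinct routes at the same time carry disjoint sets of vehicles. Starting a cohort costs $O(1)$, plus $O(B)$ if its root is live, which is charged in the same way. Counting and relabeling cost $O(\Delta)$ per vehicle. □

**Discussion** The table assumes a TTL $T$ and out-degrees between 2 and a constant. It omits constant factors and writes $P=\sum_vP_v$.

| Algorithm | $\varepsilon\,\cdot$ error bound on routes of length $m$ | Work per step |
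|---|---|---|
| Gelderie et al., Algorithm 3 | $T^2+T\ln(L\lvert V\rvert/\beta)$ | $R+P$ |
| Gelderie et al., Algorithm 4 | $R+\ln(L/\beta)$ | $R+P$ |
| This paper | $m+\ln(L\lvert V\rvert/\beta)+k\ln k$ | $\lvert V\rvert+P$, on the good event |

The comparison is asymptotic. Our constants are large, and we do not claim lower noise for small values such as $T=10$.

## 6 CONCLUSION

Route counts can be released continually under pure DP while trips are followed for an unlimited number of steps. The error on a route grows linearly with its own length. The monitoring period and the traffic volume enter only through additive terms. For out-degrees between 2 and a constant, the resulting maximum error is optimal for every length bound of at least $\ln(3+\varepsilon n)$.

We have not determined the best guarantee that can hold simultaneously for shorter lengths, or the optimal error on graphs with long stretches that do not branch. A deployment would also require much smaller constants.

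## APPENDIX

### Proof of Lemma 1

We have $Z(W)=2\int_{-W}^\infty\exp(-e^{s/a})\,ds$. The integrand is at most 1 everywhere and at least $1/e$ for $s\le0$. Thus $Z'(W)\le2$ and $Z(W)\ge2W/e$. So $(\ln Z)'(W)\le e/W$, which gives the first claim. Substituting $v=e^{s/a}$ gives

$$\Pr[|z|>W+a\ln u]=\frac{2a}{Z(W)}\int_u^\infty\frac{e^{-v}}v\,dv\le\frac{ea}We^{-u}\le e^{-u}.\qquad\square$$

### Proof of Lemma 2

Assume $Q\ne\emptyset$ and let $J=\bigcap_{q\in Q}I_q$. By Lemma 1 and (i), additional load $h$ at any one tag multiplies the product of the normalizing constants by at most $e^{\eta h}$.

Condition on the ghosts with tags outside $J$. It suffices to prove the inequality under this conditioning. The number $\nu$ of ghosts with tags in $J$ is Poisson distributed with mean $|J|$. Given $\nu$, these ghosts are independent, with uniform tags in $J$ and exponential loads. Write $D=D_0+D_1$ for the contributions of $\nu=0$ and $\nu\ge1$ to $D(c)$. Define $D'=D'_0+D'_1$ likewise for $c'$.

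*At least one ghost.* Fix everything except the load $h$ of the first ghost in $J$. Replace $c$ by $c'$ and $h$ by $h+1$. The ghost covers all of $Q$, so no quantity $|g_q-c_q|-W_q-\Lambda(I_q)$ increases. Hence no unnormalized factor decreases. The normalizing constants cost a factor of at most $e^\eta$, and the density of the load costs another $e^\eta$. Integrating gives

$$D'_1\ge e^{-2\eta}D_1\ge(1-2\eta)D_1. \tag{7}$$

*No ghost.* For the configuration with $\nu=0$, let

$$S=\sum_{q\in Q}\exp\!\left(\frac{|g_q-c_q|-W_q-\Lambda(I_q)}a\right).$$

The unnormalized factors for $Q$ have product $e^{-S}$. Passing to $c'$ multiplies $S$ by at most $e^{1/a}\le1+2/a$. Therefore

$$D'_0\ge(1-2S/a)D_0. \tag{8}$$

*Comparing the cases.* Keep the counts $c$, and add to this configuration one ghost with a tag in $J$ and load $h\ge a$. This reduces $S$ to at most $S/e\le S/2$ and decreases no other unnormalized factor. The full product is thus multiplied by at least $e^{S/2-\eta h}$. By (ii), $\Pr[\nu=1]/\Pr[\nu=0]=|J|\ge e^{-\kappa}$. Since $\eta a=\kappa$,

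$$D_1\ge D_0\,e^{-\kappa}e^{S/2}\int_a^\infty\eta e^{-2\eta h}\,dh=\tfrac12e^{S/2-3\kappa}D_0.$$

It follows that $SD_0\le8\kappa D$. This is clear if $S\le8\kappa$. Otherwise, as $Se^{-S/2}$ decreases for $S\ge2$,

$$SD_0\le2Se^{3\kappa-S/2}D_1\le16\kappa e^{-\kappa}D_1\le8\kappa D.$$

Adding (7) and (8) now gives

$$D'\ge D-2\eta D-\frac{16\kappa}aD=(1-18\eta)D\ge e^{-22\eta}D,$$

where the last step uses $\eta\le1/100$. □

### Proof of Proposition 5

We first pass to noise that does not depend on the input, a standard step (Bhaskara et al., 2012). We then analyze a random walk down the tree with a potential function. Related walks and potentials appear in (Ghazi et al., 2023; Bairaktari et al., 2026; Harrison and Leeman, 2026). Our walk mixes jumps at $K$ scales, which produces the factor $K$.

Let $\ell_i=2^{i+4}$ for $0\le i\le K$, so that $h=256\ell_K$. Let $\theta=\varepsilon/\ell_K$. Suppose for a contradiction that $\alpha\le Kh/(2^{18}\varepsilon)$, that is, $\theta\alpha\le K/1024$.

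*Noise that tolerates shifts.* Let $g=\lceil(h+1)/\varepsilon\rceil$. Draw independent integers $X_u$ for the leaves, with $\Pr[X_u=i]\propto e^{-\varepsilon|i-g|}$ for $i\in\mathbb Z$. Let $\bar X$ be $X$ with each entry clipped to $[0,2g]$. Then $\|\bar X\|_1\le2^{h+1}g\le4^h/\varepsilon$ and $\Pr[\bar X\ne X]\le2^he^{-\varepsilon g}\le1/2$.

Extend $c$ linearly and put $\xi=\mathcal A(\bar X)-c(X)$. We have

$$\Pr[\|\xi\|_\infty\le\alpha]\ge1/4. \tag{9}$$

For a leaf $u$ with unit vector $e_u$, let $\mathbf 1_u=c(e_u)$ be the indicator of the path to $u$. For every measurable $F\ge0$,

$$\mathbb EF(\xi+\mathbf 1_u)=\sum_x\Pr[X=x+e_u]\ \mathbb EF\big(\mathcal A(\overline{x+e_u})-c(x)\big)\le e^{2\varepsilon}\,\mathbb EF(\xi). \tag{10}$$

One factor $e^\varepsilon$ comes from the distribution of $X$ and the other from privacy.

*The walk.* Given a vector $z$ indexed by the nodes, we define walks $\mathcal W_i$ that descend $\ell_i$ levels. The walk $\mathcal W_0$ takes uniformly random steps. For $i\ge1$, with probability $i/(i+1)$ the walk $\mathcal W_i$ runs $\mathcal W_{i-1}$ twice in succession. Otherwise it *jumps*:

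1. It picks a uniform integer $j\in(\ell_i/2,\,3\ell_i/4]$.
2. It moves to a descendant $v$ at distance $j$, with probability $\sigma_v\propto\exp(\theta\ell_iz_v)$.
3. It takes $\ell_i-j$ uniformly random steps.

By induction, $\mathcal W_i$ ends at any given node with probability at most $2^{-\ell_i/4}$. Define the *gain* of a jump as

$$-\ln\big(\sigma_v+(1-\sigma_v)e^{-\theta\ell_i}\big)\ \ge\ (1-\sigma_v)\,\theta\ell_i/2\ \ge\ 0, \tag{11}$$

where the first inequality uses $\theta\ell_i\le1$.

Run $\mathcal W_K$ 256 times in succession from the root, and let $G$ be the total gain. The decisions when to jump and how far form a schedule $\omega$ that is independent of $z$. Let $\pi_\omega(u\mid z)$ be the probability of ending at leaf $u$.

Adding $\mathbf 1_u$ to $z$ raises exactly one candidate in each jump on the way to $u$, namely the chosen one. It multiplies the probability of that choice by the exponential of the gain. Hence $\pi_\omega(u\mid z+\mathbf 1_u)=e^G\pi_\omega(u\mid z)$, with $G$ evaluated along the path to $u$. Taking $z=\xi$ and applying (10),

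$$\mathbb Ee^G=\mathbb E\sum_u\pi_\omega(u\mid\xi+\mathbf 1_u)\le e^{2\varepsilon}.$$

By Jensen's inequality,

$$\mathbb EG\le2\varepsilon. \tag{12}$$

*Bounded noise forces a large gain.* Fix $z$ with $\|z\|_\infty\le\alpha$. For a node $u$, let $\Gamma_i(u)$ be the expected gain of $\mathcal W_i$ started at $u$. Let $M_j(u)$ be the largest value of $z$ at distance $j$ below $u$, and put

$$\Psi_i(u)=\sum_{j=1}^{\ell_i}\big(M_j(u)+\alpha\big)\in[0,2\alpha\ell_i].$$

We claim that

$$(i+1)\Gamma_i(u)\ge\theta\big(i\ell_i/4-64\theta\,\Psi_i(u)\big). \tag{13}$$

For $i=0$ this holds because $\Psi_0(u)\ge0$. Let $i\ge1$ and $\ell=\ell_i\ge32$. Let $u'$ be the endpoint of $\mathcal W_{i-1}$ started at $u$. For $\ell/2<j\le\ell$, the difference $M_j(u)-M_{j-\ell/2}(u')$ is nonnegative. Denote its expectation by $\delta_j$. Then

$$\Psi_i(u)=\Psi_{i-1}(u)+\mathbb E\Psi_{i-1}(u')+\sum_{\ell/2<j\le\ell}\delta_j. \tag{14}$$

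Suppose $\delta_j\le1/(64\theta)$. By Markov's inequality, the difference is at most $1/(32\theta)$ with probability at least $1/2$. Each value of $u'$ has probability at most $2^{-\ell/8}$. So at least $2^{\ell/8-1}$ nodes at distance $j$ below $u$ have a value of at least $M_j(u)-1/(32\theta)$. In a jump of distance $j$, every candidate $v$ therefore has

$$\sigma_v\le e^{\ell/32}\,2^{1-\ell/8}\le2^{1-\ell/16}\le1/2.$$

By (11), this jump gains at least $\theta\ell/4$.

Gains are nonnegative, so for any value of $\delta_j$ a jump of distance $j$ gains at least $(\theta\ell/4)(1-64\theta\delta_j)$. Averaging over the $\ell/4$ choices of $j$ and using that all $\delta_j\ge0$, the expected gain $\gamma$ of a jump satisfies

$$\gamma\ge\theta\Big(\ell/4-64\theta\sum_{\ell/2<j\le\ell}\delta_j\Big).$$

By the definition of the walk,

$$(i+1)\Gamma_i(u)=\gamma+i\,\Gamma_{i-1}(u)+i\,\mathbb E\Gamma_{i-1}(u').$$

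The induction hypothesis and (14) now give (13).

For $i=K$, using $\theta\ell_K=\varepsilon$ and $\theta\alpha\le K/1024$, we obtain

$$\Gamma_K(u)\ge\frac{\varepsilon}{K+1}\Big(\frac K4-128\theta\alpha\Big)\ge\frac\varepsilon{16}.$$

The 256 runs thus have expected total gain at least $16\varepsilon$ whenever $\|z\|_\infty\le\alpha$. Since $G\ge0$ always, (9) gives $\mathbb EG\ge4\varepsilon$. This contradicts (12). □
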